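# Variance-Based k-Clustering of Unweighted Points on a Line: a Conditionally Tight $n^{O(\log k)}$ Bound for Every Rational $\alpha\ne1$

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the partition of $n$ distinct, unweighted points on a line into $k$ clusters $S_j$ that minimizes

$$\sum_{j=1}^k |S_j|^{\alpha-1}\sum_{x\in S_j}(x-\bar x(S_j))^2,$$

where $\bar x(S_j)$ is the centroid. These are the criteria of Inaba, Katoh and Imai. The values $\alpha=0,1,2$ give the sum of variances, $k$-means, and min-sum clustering with squared distances. For $\alpha=1$ the problem has long been known to be polynomial.

We show that this value is exceptional. For every fixed rational $\alpha\ne1$, the problem is W[1]-hard in $k$. Moreover, it has no $f(k)\,n^{o(\log k)}$-time algorithm unless an $L$-clique in an $N$-vertex graph can be detected in $g(L)\,N^{o(L)}$ time. The exponent has the right order: for every $\alpha$, given the numbers $m^{\alpha-1}$ $(m\le n)$, an optimum can be found with $n^{O(\log k)}$ arithmetic operations.

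## 1 Introduction

Clustering on a line is usually easy, because optimum clusters are usually intervals. For variance-based criteria, this depends on how the size of a cluster enters its cost.

**The problem:** For a finite set $S\subset\mathbb R$ with centroid $\bar x(S)$, put

$$\mathrm{Var}^\alpha(S)=|S|^{\alpha-1}\sum_{x\in S}(x-\bar x(S))^2 .$$

Given $n$ distinct points and $k\ge2$, we seek a partition into $k$ nonempty clusters that minimizes $\sum_j\mathrm{Var}^\alpha(S_j)$. The number $k$ is part of the input. The parameter $\alpha$ is fixed, and hidden constants may depend on it.

**Previous results for $\alpha=1$:** On a line, the problem is solved by dynamic programming over intervals (Fisher [8]; see [10, 6] for much faster algorithms). In $d$ dimensions, Inaba, Katoh and Imai [12] solve it in $O(n^{dk+1})$ time by enumerating Voronoi partitions. It is NP-hard in the plane [14]. Bai, Fomin and Xu [1] recently gave an $n^{o(k)}$-time algorithm for $d=2$ and proved W[1]-hardness for each $d\ge3$.

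**Previous results for $\alpha=2$:** Optimum clusterings are induced by weighted Voronoi diagrams [12], which gives $O(n^{3k+1})$ time on a line. Clusters need not be intervals, since a sparse cluster may surround a dense one. Such nested partitions were studied by Boros and Hammer [2] and by Boros and Hwang [3]. In high dimension the problem is APX-hard [13]. We know of no published hardness result on a line for any $\alpha$.

**Motivation:** The bounds of [12] have the same form $n^{O(dk)}$ for $\alpha=1$ and $\alpha=2$. This suggests that weighting the Voronoi diagram is computationally harmless. We ask whether it is, and for which $\alpha$. The line is the natural test, because there the ordinary diagram causes no difficulty.

**Our results:** We show that the problem on a line is W[1]-hard in $k$ for every fixed rational $\alpha\ne1$, including negative values and values arbitrarily close to 1 (Theorem 2 and Corollary 1). The hard instances consist of distinct integers, with no weights or multiplicities. Thus, unless FPT = W[1], the only polynomial case with rational $\alpha$ is $\alpha=1$.

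The reduction encodes an $L$-clique by $O(2^L)$ clusters. It therefore excludes $f(k)\,n^{o(\log k)}$ time under the *clique hypothesis*: for no computable $g$ can an $L$-clique in an $N$-vertex graph be detected in $g(L)N^{o(L)}$ time. This hypothesis follows from the Exponential Time Hypothesis [5]. We do not assume the latter, whose announced refutation is discussed in [1].

The lower bound is matched by an algorithm that uses $n^{O(\log k)}$ arithmetic operations, given the numbers $m^{\alpha-1}$ (Theorem 1). The algorithm combines nestedness with Gusfield's bound for parametric shortest paths [11]. The main work is in Section 4, where a path problem is simulated exactly by polynomially many unweighted points.

## 2 A quasi-polynomial algorithm by parametric shortest paths

The following is a form of the nestedness property of [2, 3].

**Lemma 1** *An optimum clustering has no points $a<b<c<d$ with $a,c$ in one cluster and $b,d$ in another.*

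**Proof:** For two clusters $S_1,S_2$, put $w_j=|S_j|^{\alpha-1}$ and $\psi(x)=w_1(x-\bar x(S_1))^2-w_2(x-\bar x(S_2))^2$. Exchanging $p\in S_1$ with $q\in S_2$ changes the cost by

$$\psi(q)-\psi(p)-\Big(\frac{w_1}{|S_1|}+\frac{w_2}{|S_2|}\Big)(p-q)^2 .$$

Hence $\psi(p)<\psi(q)$ at an optimum. A polynomial of degree at most two cannot satisfy $\psi(a)<\psi(b)>\psi(c)<\psi(d)$. $\square$

**Theorem 1** *For every real $\alpha$, given the numbers $m^{\alpha-1}$ $(m\le n)$, an optimum $k$-clustering of $n$ distinct points on a line can be found with $n^{O(\log k)}$ arithmetic operations and comparisons.*

**Proof:** Let $x_1<\dots<x_n$ be the points. In increasing order of $\kappa\le k$, we compute the optimum cost $C(i,j,\kappa)$ of a $\kappa$-clustering of $x_i,\dots,x_j$, taken to be $\infty$ if there is none. Remove the cluster of $x_i$ from such an optimum. By Lemma 1, each maximal run of remaining points is a union of clusters.

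Fix the size $m$ of the removed cluster. Form a graph on triples $(t,s,c)$, which record the next point, the number of points given to that cluster, and the number of other clusters used. For $t<t'$ there are two kinds of edges:

- $(t,s,c)\to(t',s+t'-t,c)$, of length $m^{\alpha-1}\sum_{t\le u<t'}(x_u^2-2\lambda x_u)$;
- $(t,s,c)\to(t',s,c+c')$, of length $C(t,t'-1,c')$, for $1\le c'<\kappa$.

Each path from $(i,0,0)$ to $(j+1,m,\kappa-1)$ describes a $\kappa$-clustering. Its cost is the minimum over $\lambda$ of the path length plus $m^\alpha\lambda^2$. For some $m$, an optimum is described by a path with at most $2\kappa$ edges. So it suffices to compute the lower envelope of the lengths of such paths, as linear functions of $\lambda$, and to test one path for each piece.

We use Gusfield's doubling argument [11] (see also [9]). Suppose that all envelopes for paths with at most $2^h$ edges have at most $K$ pieces. An envelope for $2^{h+1}$ edges is a minimum, over $O(n^3)$ middle vertices, of sums of two such envelopes. It therefore has $O(n^3K)$ pieces and can be computed in $(nK)^{O(1)}$ time. Since $\lceil\log_2 2k\rceil$ doublings suffice, the theorem follows. $\square$

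For integer $\alpha$ and rational input, all numbers above have polynomial bit length. The proof also works for arbitrary positive numbers in place of $m^{\alpha-1}$. For other rational $\alpha$, rounding them gives a $(1+2^{-b})$-approximation in time $n^{O(\log k)}$ times a polynomial in $b$ and the input length.

## 3 From cliques to paths with a concave quadratic cost

A *layered instance* of size $M$ is a directed graph with layers $0,\dots,\ell$, where $\ell\le M$. Layers $0$ and $\ell$ have the single vertex $0$, and the others have vertices $0,\dots,M$. Edges join consecutive layers. A *path* is a directed path $(v_0,\dots,v_\ell)$ through all layers, and its value is

$$\mathrm{val}(v)=\sum_{t=1}^{\ell}f_t(v_{t-1},v_t)-\Big(\sum_{t=1}^{\ell-1}g_t(v_t)\Big)^2,$$

where $f_t,g_t$ take rational values in $[-1,1]$. The instance is *normal* if it has a path, has at least two edges into each layer $t\ge1$, and has sums $\sum_{t\text{ odd}}v_t$ and $\sum_{t\text{ even}}v_t$ that do not depend on the path.

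Path problems with concave costs were studied by Nikolova, Kelner, Brand and Mitzenmacher [16]. The next lemma takes from the parametric constructions of Carstensen [4] and Mulmuley and Shah [15] the idea of repeatedly adding and subtracting digits of different scales.

**Lemma 2** *Given a graph on $N\ge2$ vertices and $L\ge2$, put $M=2^{L+2}N^3$. In $M^{O(1)}$ time one can construct a normal instance of size $M$, with $\ell=2^{L+2}+1$, whose minimum value is $0$ if the graph has an $L$-clique and at least $M^{-10L}$ otherwise.*

**Proof:** Consider sequences $x_0,\dots,x_T$ in $\{0,\dots,M\}$, where $T=2^L-1$. Write an index $t\ge1$ as $2^j(2s+1)$. Call $j$ its *level*, and put $\epsilon_t=(-1)^s$ and $u_t=\epsilon_t(x_t-x_{t-1})$. For $0\le i<j$, the indices $t^\pm=t\pm2^i$ have level $i$. Put

$$c_i(t)=\epsilon_t\,(u_{t^+}x_{t^+-1}-u_{t^-}x_{t^-}).$$

Let $\mathrm E_j$ denote the average over the indices of level $j$, and let $\delta=M^{-4}$. Define

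$$\Phi=\sum_j\delta^{2j}\mathrm E_j[u^2]+2\sum_{i<j}\delta^{i+j}\mathrm E_j[c_i]-\Big(\sum_j\delta^j\mathrm E_j[u]\Big)^2. \tag{1}$$

Expanding the square gives

$$\Phi=\sum_j\delta^{2j}\big(\mathrm E_j[u^2]-\mathrm E_j[u]^2\big)+2\sum_{i<j}\delta^{i+j}\big(\mathrm E_j[c_i]-\mathrm E_i[u]\,\mathrm E_j[u]\big). \tag{2}$$

Suppose that $u$ is constant on each of the levels $0,\dots,i$. Apart from $t$, all indices strictly between $t^-$ and $t^+$ have level below $i$. Each such level occurs there an even number of times, with alternating signs. Hence $x_{t^+-1}-x_{t^-}=\epsilon_tu_t$ and $c_i(t)=\mathrm E_i[u]\,u_t$. So the cross terms of (2) with this $i$ vanish.

Consequently $\Phi=0$ if $u$ is constant on every level. Otherwise, let $i$ be the first level where it is not. That level carries at most $2^{L-1}$ integers, so their variance is at least $2^{-L}$. Since $|c_i|\le2M^2$ and $|u|\le M$,

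$$\Phi\ge\delta^{2i}\,(2^{-L}-3L^2M^2\delta)\ge\delta^{2L}.$$

If $x_0=0$ and $u=d_j$ on each level $j$, then $x_t$ is the sum of those $d_j$ whose level occurs an odd number of times in $1,\dots,t$. In particular,

$$x_{2^{j+1}-1}=d_j,\qquad x_{2^{j+1}-2^{i+1}}=d_i+d_j\quad(i<j).$$

Give vertex $a\in\{1,\dots,N\}$ the code $3N^2a+a^2$. The sum of two codes determines the two vertices, and any $L$ codes sum to at most $M$. Add $\delta^{2L}$ to $\Phi$ for each violated condition among the following:

- $x_0=0$;
- $x_{2^{j+1}-1}$ is a code, for each $j$;
- $x_{2^{j+1}-2^{i+1}}$ is the sum of the codes of two adjacent vertices, for each $i<j$.

The minimum is now $0$ if there is an $L$-clique, and at least $\delta^{2L}$ otherwise.

By (1), this objective is a sum of functions of consecutive pairs $(x_{t-1},x_t)$ minus the square of a linear form. After dividing it by $4M^2$, we can take $|f_t|,|g_t|\le1$. Finally, represent each $x_t$ by four consecutive layers, joined by matchings so that they carry $x_t,\ x_t,\ M-x_t,\ M-x_t$. Join successive groups completely, and add the two end layers. The result is normal. $\square$

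## 4 Realizing paths by unweighted points on a line

Fix a rational $\alpha\ne1$ and a normal instance whose size $M$ is sufficiently large in terms of $\alpha$. Until the proof of Theorem 2 we allow real coordinates and coincident points.

Each step of a path will be handled by a *unit* of five clusters, which chooses an edge. Between consecutive units, one point is left to a cluster $A$ that surrounds them all. The movement of the centroid of $A$ produces the negative square in $\mathrm{val}$.

**Anchors and loose points:** Let $H$ be a large integer. An *anchor* $j$ has a position $q_j$, a weight $\nu_j>0$, an integer surplus and a real shift $\xi_j$. Put $h_j=\nu_j^{1/(\alpha-1)}$. The anchor consists of copies of the point $q_j+\xi_j/H$, and their number is $\lfloor h_jH\rfloor$ plus the surplus. There are exactly $k$ anchors.

Every other point $x$ is *loose*. It lies at $p_x+\eta_x/H$, where $p_x$ is its *site* and $\eta_x$ its *offset*. An anchor $j$ *serves* a site $p$ if it minimizes $\nu_j(p-q_j)^2$. A clustering is *regular* if every cluster consists of one whole anchor $j$ and a set $X_j$ of loose points at sites served by $j$.

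**Lemma 3** *Let $P\ge2$ bound $k$, the number of loose points, all $\nu_j^{\pm1}$, and the absolute values of all positions, sites, offsets, shifts and surpluses. Suppose that the $q_j$ are at least $1/P$ apart, and that at each site $p$, every anchor not serving it has $\nu_j(p-q_j)^2$ at least $1/P$ above the minimum. If $H$ exceeds a suitable fixed power of $P$, every optimum clustering is regular. Moreover, a cluster $S_j$ consisting of anchor $j$ and loose points $X_j$ satisfies*

$$\begin{aligned}H^{2-\alpha}\mathrm{Var}^\alpha(S_j)={}&\sum_{x\in X_j}\big(H\nu_jz_x^2+2\nu_jz_x(\eta_x-\xi_j)\big)\\&+h_j^{\alpha-2}\Big((\alpha-1)\mu_j\sum_{x\in X_j}z_x^2-\Big(\sum_{x\in X_j}z_x\Big)^2\Big)+\mathrm{err}_j .\end{aligned}\tag{3}$$

*Here $z_x=p_x-q_j$ and $\mu_j=|S_j|-h_jH$, and $\mathrm{err}_j$ is a polynomial of degree at most two in the offsets, with coefficients bounded by $P^{O(1)}/H$.*

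**Proof:** With $m=|S_j|$ and $u_x=z_x+(\eta_x-\xi_j)/H$, we have $\mathrm{Var}^\alpha(S_j)=m^{\alpha-1}\sum u_x^2-m^{\alpha-2}(\sum u_x)^2$. Formula (3) follows from

$$H^{2-\alpha}m^{\alpha-1}=H\nu_j+(\alpha-1)h_j^{\alpha-2}\mu_j\pm P^{O(1)}/H,\qquad H^{2-\alpha}m^{\alpha-2}=h_j^{\alpha-2}\pm P^{O(1)}/H .$$

In particular, the optimum cost is at most $P^{O(1)}H^{\alpha-1}$. In an optimum, let $C_j$ be a cluster containing at least a $1/k$ fraction of anchor $j$. Its size is within a factor $P^{O(1)}$ of $H$, so $\mathrm{Var}^1(C_j)\le P^{O(1)}$. A cluster with $s$ copies of each of two anchors has $\mathrm{Var}^1\ge s/(8P^2)$. Hence $C_j$ contains only $P^{O(1)}$ copies of other anchors.

The $C_j$ are therefore distinct, they are all the clusters, and $|C_j|=h_jH\pm P^{O(1)}$. Regard $q_j$ as the site of the copies of anchor $j$. By the same expansion, the cost is

$$H^{\alpha-1}\Big(\sum_j\sum_{x\in C_j}\nu_j(p_x-q_j)^2\pm P^{O(1)}/H\Big).$$

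Regular clusterings minimize the double sum, and any other assignment raises it by at least $P^{-3}$. $\square$

For each loose point choose a constant $b_x$, and call $2\nu_jz_x(\eta_x-\xi_j)-b_x$ the *charge* of $x$ to $j$. Define the *excess* of a regular cluster as the sum of its charges plus the second line of (3). Over regular clusterings, the total excess differs from $H^{2-\alpha}$ times the cost by a constant.

Suppose that a site is served by exactly two anchors, with different values of $\nu_jz_x$. Then both charges of a point there can be prescribed, by solving two linear equations for $\eta_x$ and $b_x$. At such sites we specify charges instead of offsets.

**The layout:** Let $B=M^C$ for a large integer constant $C\ge4$, and put

$$R=M^2,\qquad r=\min(1,|\alpha-1|)/100,\qquad \Lambda=B^{15},\qquad\rho=B^{-33}.$$

Shifts and surpluses are zero unless specified. The anchor $A$ has position $0$ and weight $R^{-2}$. The sites

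$$p_t=R\Big(\frac{R+1}{R-1}\Big)^t\qquad(0\le t\le\ell)$$

are called *ports*. Unit $t$, for $1\le t\le\ell$, is centered at $q_t=p_{t-1}(1+1/R)=p_t(1-1/R)$. Its distances to its two ports are $p_{t-1}/R$ and $p_t/R$, and both are $1+O(1/M)$. Its anchors are as follows, with positions relative to $q_t$.

| Anchor | Position | Weight |
|---|---|---|
| gate $W$ | $0$ | 1 |
| selectors $V,\ V'$ | $3r,\ 5r$ | 4 |
| their stores | $3r+3\rho,\ 5r+3\rho$ | 16 |

Its sites, again relative to $q_t$, are these.

| Site | Served by |
|---|---|
| $2r$ | $W,\ V$ |
| $4r$ | $V,\ V'$ |
| $10r$ | $V',\ W$ |
| reserves $3r+2\rho,\ 5r+2\rho$ | the selector and its store |

Each port is served by $A$ and the adjacent gates. These ties follow by substitution, and all other anchors lose by at least a positive constant. At each site inside a unit, the two values of $\nu_jz_x$ differ by $\Omega(\rho)$. We have $k=5\ell+1$.

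All choices below satisfy Lemma 3 with a bound $P=B^{O(1)}$ independent of $H$. We take for $H$ a fixed power of $B$, so large that every $\mathrm{err}_j$ and its Lipschitz constant in the maximum norm are smaller than any fixed power of $1/B$ that we need.

**The ports:** Let $\Gamma_t=B^5$ for even $t$ and $\Gamma_t=B^4$ for odd $t$. Port $t$ has points numbered $i=0,\dots,2M$. Point $i$ has offset $\Gamma_ti$, increased by $g_t(v)$ if $i=2v$ and $0<t<\ell$. We choose $b_x$ so that all charges to $A$ vanish. The excess of $A$ is then bounded by a power of $M$ independent of $C$, and hence by $B$ in absolute value.

For an edge $(v,v')$ into layer $t$, its *claim* consists of the points $i>2v$ of port $t-1$ and the points $i<2v'$ of port $t$. We first arrange that the gate can be made to prefer any one of these claims.

Put $\beta(z,z')=(\alpha-1)(z^2+z'^2)-2zz'$. Let the gate have surplus $\mu$ and shift $\xi$, and let it hold $n_1$ points of site $2r$ and $n_2$ points of site $10r$. Its quadratic term in (3) equals $(\alpha-1)\mu\sum_xz_x^2+\frac12\sum_{x,x'}\beta(z_x,z_{x'})$. Thus, up to a total of $O(M^2)$, each port point that it takes adds to its excess the *price*

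$$\pm\sigma\eta_x-2z_x\xi+(\alpha-1)\mu z_x^2+n_1\beta(z_x,2r)+n_2\beta(z_x,10r). \tag{4}$$

Here $\sigma=2q_t/R\ge2$, and the sign is $+$ at the right port and $-$ at the left. Write (4) as $\sigma(\tau_1-\eta_x)$ at the left port and as $\sigma(\eta_x-\tau_2)$ at the right port. The thresholds $\tau_1,\tau_2$ are linear in $(n_1,n_2,\mu,\xi)$.

**Lemma 4** *The edges into layer $t$ can be numbered $0,\dots,E$, and integers $n_1(0)\ge\dots\ge n_1(E)=0$, integers $0=n_2(0)\le\dots\le n_2(E)$, a surplus $\mu$ and a shift $\xi$ can be chosen, all $O(MB^5)$, with the following property. When $(n_1,n_2)=(n_1(e),n_2(e))$, the points in the claim of edge $e$ have price at most $-B^4/3$, and all other points of the two ports have price at least $B^4/3$.*

**Proof:** Let $\Theta$ be the matrix of $(n_1,n_2)\mapsto(\tau_1,\tau_2)$. Up to the signs of its rows, $\sigma\Theta$ is within $O(1/M)$ of

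$$\begin{pmatrix}\beta(-1,2r)&\beta(-1,10r)\\ \beta(1,2r)&\beta(1,10r)\end{pmatrix}.$$

The four entries have the sign of $\alpha-1$, and the determinant is $-32(\alpha-1)r(1-20r^2)\ne0$. Hence each column of $\Theta^{-1}$ has entries of opposite signs, bounded away from $0$ and $\infty$.

Call the port with $\Gamma=B^5$ coarse, and the other fine. Number the edges in nondecreasing order of their endpoint at the coarse port. Give edge $e=(v,v')$ the target

$$\big(\Gamma_{t-1}(2v+\tfrac12),\ \Gamma_t(2v'-\tfrac12)\big),$$

with $B^5e/(4E+4)$ added to the coarse coordinate. These two thresholds cut off exactly the claim of $e$, and are at least $B^4/4-1$ away from every offset at their ports.

From one target to the next, the coarse coordinate increases by $\Omega(B^5/M^2)$, while the fine one changes by only $O(MB^4)$. So the images of the targets under $\Theta^{-1}$ increase in one coordinate and decrease in the other. Round them to integers, reverse the numbering if necessary, and translate them to obtain $(n_1(e),n_2(e))$.

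It remains to undo the translation. By (4), the matrix of $(\mu,\xi)\mapsto\sigma(\tau_1,-\tau_2)$ has rows within $O(1/M)$ of $(\alpha-1,2)$ and $(\alpha-1,-2)$, so it has a bounded inverse. An integer $\mu$ and a real $\xi$ therefore bring all thresholds within $O(1)$ of their targets. $\square$

**The selectors:** For each $i=1,\dots,E$, create the following points *of step $i$*:

- $n_1(i-1)-n_1(i)$ points at site $2r$;
- one point at site $4r$;
- $n_2(i)-n_2(i-1)$ points at site $10r$.

A unit has at most $B^6$ step points. In *state $e$*, the selector $V$ holds exactly the points of steps at most $e$ at sites $2r$ and $4r$. In state $e$, the selector $V'$ holds exactly the points of steps greater than $e$ at sites $4r$ and $10r$. If both selectors are in states, site $4r$ forces these to be the same state $e$. The gate then receives the numbers $n_1(e),n_2(e)$ of Lemma 4.

We next force the selectors into states, with adjustable costs. The mechanism is that a selector can change its own size, and thereby its weight, by drawing points from its reserve. We describe $V$. For $V'$, replace $\Lambda$ by $-\Lambda$ in the charges, in $F$ and in $y_e$.

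A point $x$ of step $i_x$ has charge $\Lambda i_xz_x^2$ to $V$, where $z_x$ is measured from $V$. All step points have charge $0$ to the gate. Put $\gamma=(\alpha-1)h_V^{\alpha-2}\ne0$. For a set $X$ of step points at the sites of $V$, define

$$F(X,y)=\sum_{x\in X}z_x^2\,(\Lambda i_x+\gamma y).$$

Let $X^e$ be the set held in state $e$, and let $y_e$ be an integer nearest to $-\Lambda(e+\frac12)/\gamma$. Since $|z_x|\ge r$ and $\Lambda i+\gamma y_e=\Lambda(i-e-\frac12)+O(1)$,

$$F(X,y_e)\ge F(X^e,y_e)+r^2\Lambda/3\qquad\text{for }X\ne X^e. \tag{5}$$

Take any parameters $\pi_0,\dots,\pi_E\in[-B^{13},B^{13}]$. Define $J(y_e)=\pi_e-F(X^e,y_e)$, and interpolate linearly between consecutive $y_e$. Let $y_-$ and $y_+$ be the smallest and largest $y_e$, and give $V$ the surplus $y_-$. Its reserve has points numbered $y_-+1,\dots,y_+$, at most $B^{16}$ in all. Point $y$ has charge $J(y)-J(y-1)$ to $V$ and charge $0$ to the store.

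The *selector cost* is the excess of the selector and its store, plus the constant $J(y_-)$.

**Lemma 5** *In a regular clustering, a selector that is in no state has cost $\Omega(\Lambda)$. In state $e$, its cost is uniquely minimized by taking the reserve points numbered at most $y_e$. This minimum is $\pi_e+K_e$ plus the two error terms from (3), where $K_e=O(B^{12})$ does not depend on $\pi$.*

**Proof:** Let the selector hold step points $X$ and reserve points $Z$, and put $y=y_-+|Z|$. Then $\mu_V=y+|X|+\lfloor h_VH\rfloor-h_VH$. The quadratic terms of (3) that contain $\rho$ total $O(\rho B^{32})=O(1/B)$. So the selector cost is

$$F(X,y)+J(y_-)+\sum_{s\in Z}\big(J(s)-J(s-1)\big)+K(X)+O(1/B), \tag{6}$$

where $K(X)=O(B^{12})$ depends on neither $Z$ nor $\pi$.

The function $F(X^e,\cdot)$ is affine. The sum $J+F(X^e,\cdot)$ equals $\pi_e$ at $y_e$, and by (5) it is at least $\pi_e+r^2\Lambda/4$ at every other breakpoint. Thus $J$ has a supporting line at each breakpoint, and is convex. Adjacent breakpoints are $O(\Lambda)$ apart. So for a constant $c>0$, the slopes of $J+F(X^e,\cdot)$ are at most $-c$ to the left of $y_e$ and at least $c$ to its right.

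For $X=X^e$, these slopes are the contributions of the individual reserve points to (6). This proves the assertions about state $e$.

For any $X$, convexity bounds (6) from below by $F(X,y)+J(y)-O(B^{12})$. The minimum of $F(X,\cdot)+J$ is attained at a breakpoint. If $X$ is not a state, this minimum is $\Omega(\Lambda)$ by (5). $\square$

**Exact adjustment of the costs:** The *canonical configuration* of a unit for edge $e$ has both selectors in state $e$, the reserves divided as in Lemma 5, and the gate holding the claim of $e$. Let $U_t(e)$ be the excess of the gate plus the two selector costs in this configuration.

For a path $(v_t)$, the *canonical clustering* uses the canonical configurations of its edges. Then $A$ receives point $2v_t$ of each inner port and a fixed set of points of the two end ports. Its size $m$ is independent of the path. By normality, so is $\sum_t\Gamma_tv_t$. Hence the coordinates of its points sum to $D+G/H$, where $D$ is fixed and $G=\sum_tg_t(v_t)$. We have exactly

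$$H^{2-\alpha}\mathrm{Var}^\alpha(S_A)=H(m/H)^{\alpha-1}\sum_{x\in S_A}x^2-(m/H)^{\alpha-2}(D+G/H)^2 .$$

Therefore the excess of $A$ is

$$\text{const}+\sum_{t=1}^{\ell-1}\varphi_t(v_t)-\zeta G^2,\qquad\zeta=(m/H)^{\alpha-2}H^{-2}. \tag{7}$$

Here, writing $\eta=2\Gamma_tv+g_t(v)$,

$$\varphi_t(v)=2p_t\eta\big((m/H)^{\alpha-1}-R^{-2}\big)+\frac{(m/H)^{\alpha-1}\eta^2-2(m/H)^{\alpha-2}D\,g_t(v)}{H}.$$

Both $\zeta$ and $|\varphi_t|$ are at most $P^{O(1)}/H\le1$. Put $\varphi_\ell=0$.

The claim of an edge $e=(v,v')$ has $s(e)=2M-2v+2v'$ points. We set $\pi=0$ for $V'$, and choose the vector $\pi$ for $V$ so that

$$U_t(e)=-B^2s(e)+\zeta f_t(v,v')-\varphi_t(v')\qquad\text{for all }e. \tag{8}$$

To see that this is possible, note that the excess of a gate is always $O(B^{12})$ and does not involve $\pi$. By Lemma 5, $U_t(e)$ is the sum of $\pi_e$, a term $O(B^{12})$ independent of $\pi$, and an error term. The reserve offsets are affine in $\pi$ with coefficients $B^{O(1)}$. By the choice of $H$, the error term is thus at most $1$ in absolute value and $\frac12$-Lipschitz in $\pi$. So (8) is the fixed-point equation of a contraction of the cube $[-B^{13},B^{13}]^{E+1}$, and has a solution.

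**Lemma 6** *Every optimum clustering is the canonical clustering of a path. There is a number $C_0$ such that the canonical clustering of each path $v$ costs exactly $C_0+H^{\alpha-2}\zeta\,\mathrm{val}(v)$.*

**Proof:** Along any path $\sum_ts(e_t)=2M\ell$, so the second assertion follows from (7) and (8).

An optimum is regular by Lemma 3. It therefore minimizes the sum $\Psi$ of all selector costs and the excesses of the gates and of $A$. Every canonical clustering has $\Psi=-2M\ell B^2+O(B)$.

Each of the $O(M)$ terms of $\Psi$ is at least $-O(B^{13})$, while a selector in no state contributes $\Omega(B^{15})$. So in an optimum, the two selectors of each unit $t$ are in a common state $e_t$. Redistributing a reserve affects only one selector cost, so the reserves are divided as in Lemma 5.

Let $d_t$ be the size of the symmetric difference between the claim of $e_t$ and the set of port points held by gate $t$. By Lemma 4 and (8),

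$$\Psi\ge-B^2\sum_ts(e_t)+\frac{B^4}{3}\sum_td_t-O(B).$$

Since $\sum_ts(e_t)\le4M^2$, all $d_t$ vanish at an optimum. In particular, the claims are disjoint.

Let $e_t$ end at $v_t$, and let $e_{t+1}$ start at $v_t^+$. If $v_t>v_t^+$, both edges would claim point $2v_t-1$ of port $t$. Hence $v_t\le v_t^+$, and

$$\sum_ts(e_t)=2M\ell-2\sum_{t=1}^{\ell-1}(v_t^+-v_t).$$

A strict inequality $v_t<v_t^+$ would put $\Psi$ at least $2B^2-O(B)$ above its canonical values. So the edges form a path, and the clustering is canonical. $\square$

**Theorem 2** *Fix a rational $\alpha\ne1$. Given an $N$-vertex graph and $L\ge2$, one can compute in $(2^LN)^{O(1)}$ time a set of $n=(2^LN)^{O(1)}$ distinct integers of $O(L\log n)$ bits, a number $k=\Theta(2^L)$ and a rational threshold, such that the optimum $k$-clustering cost for $\mathrm{Var}^\alpha$ is below the threshold if the graph has an $L$-clique, and above it otherwise.*

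**Proof:** Add isolated vertices if necessary so that $M$ is large, and apply the construction to the instance of Lemma 2. All anchors have $M^{O(1)}$ points, so $M\le n\le M^{O(1)}$. By Lemma 6, the optimum is $C_0$ if there is a clique. Otherwise it is at least $C_0+\Delta$, where $\Delta=H^{\alpha-2}\zeta M^{-10L}\ge n^{-O(L)}$.

All coordinates are $O(M^2)$. Moving every point by at most $\varepsilon\le1$ thus changes the cost of any clustering by at most $n^{O(1)}\varepsilon$. So we can move the points to distinct multiples of $2^{-b}$, with $b=O(L\log n)$, while changing every cost by less than $\Delta/4$. Take a threshold within $\Delta/8$ of $C_0+\Delta/2$. Then multiply the coordinates by $2^b$ and the threshold by $2^{2b}$.

The required precision is reached in polynomial time. Rational powers can be approximated efficiently, the contraction for (8) needs $O(L\log n)$ iterations, and $C_0$ is obtained by evaluating one canonical clustering. $\square$

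Clique is W[1]-complete [7], and $\log k=\Theta(L)$ in Theorem 2. This gives the following.

**Corollary 1** *For every fixed rational $\alpha\ne1$, the $k$-clustering problem for $\mathrm{Var}^\alpha$ on distinct unweighted integers is W[1]-hard in $k$. Under the clique hypothesis, for no computable $f$ can it be solved in time $f(k)\,n^{o(\log k)}$ times a fixed polynomial in the input length.* $\square$

The relative gap in Theorem 2 is at least $n^{-O(\log k)}$. So the corollary also applies to approximation within $1+n^{-c\log k}$ for a large constant $c$. By the remark after Theorem 1, this accuracy is attainable in time $n^{O(\log k)}$ times a polynomial in the input length. For this task the two bounds match in the bit model, even when $\alpha$ is not an integer.

## 5 Concluding remarks

Under the clique hypothesis, the exponent of $n$ for variance-based $k$-clustering on a line is bounded for $\alpha=1$ and is $\Theta(\log k)$ for every other rational $\alpha$, in the models specified above. In particular, the sum of variances ($\alpha=0$) and the all-pairs sum of squared errors ($\alpha=2$) have intermediate complexity. Neither is polynomial unless FPT = W[1], and neither is NP-hard unless all of NP has quasi-polynomial algorithms.

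The hardness needs superpolynomially large coordinates. For integers in $[0,U]$ there are only $O(n^2U)$ possible centroids. Trying each as $\lambda$ in the proof of Theorem 1 takes $(nU)^{O(1)}$ operations.

We have not determined the constant in front of $\log k$. The one given by our reduction tends to zero as $\alpha\to1$, because the anchors grow, and we do not know whether the true constant does.
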